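\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sj}{\sum_{j=1}^{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Direct Proof of the Regret Bound for Data-Driven Exploration in\\ Continuous-Time Indefinite Linear--Quadratic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the model-free actor--critic algorithm of Huang and Zhou for linear--quadratic (LQ) control of a scalar diffusion with controlled volatility, in which the policy variance is learned along with the feedback gain. Their regret bound, of order $N^{3/4}$ times logarithmic factors, is deduced from convergence rates for both parameters. We give a short, self-contained proof that needs no convergence result. The regret of an episode is controlled by the expected decrease of two squared distances, and these decreases telescope. The argument makes no distinction between zero and nonzero initial states, and it includes the time-discretization error. For the same algorithm and hyperparameters it gives the bound $O(N^{3/4})$ without logarithmic factors, and this order is exact.
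\end{abstract}

\section{Introduction}

When the control enters the volatility, a stochastic linear--quadratic (LQ) problem can be well posed even though control is free of charge, since a large control is punished through the noise it creates. This observation started the theory of indefinite LQ control \cite{CLZ}. If the coefficients are unknown, such a problem can be approached by continuous-time reinforcement learning (RL), which randomizes the control and rewards its entropy \cite{WZZ}, and improves the policy by gradient steps computed from observed trajectories \cite{JZ}.

Regret guarantees for this approach are recent. For a scalar state and no running control reward, Huang, Jia and Zhou \cite{HJZ} obtain a regret of order $N^{3/4}$ over $N$ episodes, up to logarithms, with a prescribed policy variance and a nonzero initial state $x_0$. Huang and Zhou \cite{HZ} let the variance $\Gamma_n$ and the temperature $\gamma_n$ adapt to the data, and they allow $x_0=0$. Their main result \cite[Theorem 5]{HZ} bounds the expected regret by
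\begin{equation}\label{eq_old}
c+cN^{3/4}(\log N)^{p_0}\log\log N,
\end{equation}
where the exponent $p_0>1$ depends on the model and on whether $x_0=0$.

The only proof of \eqref{eq_old} that we know is the original one. It first derives a mean-square rate for $\Gamma_n$ by an induction around a moving equilibrium. It then derives two different rates for the gain $\phi_n$, according to whether $x_0=0$, and inserts the rates into a closed-form expression for the value function, again in two cases. Several steps adapt proofs in \cite{HJZ}, and the details of the discretization error are left to the literature \cite[Remark 2]{HZ}.

This paper shows that the rates can be bypassed, because of two facts. First, the regret caused by a wrong gain is at most a constant times
\[
R_n=(\text{squared error of the gain})\times\int_0^T\E[x(t)^2]\,\dd t,
\]
and this same product measures how strongly the gradient step pulls $\phi_n$ towards the optimum. A small state slows down learning, but it makes errors cheaper in the same proportion. We never separate the two factors, so $x_0=0$ needs no special treatment. Second, the gradient step decreases the squared distance from $\Gamma_n$ to its smallest admissible value in proportion to $|\Gamma_n|^3$, and this cubic term absorbs the errors. Summing the two descent inequalities gives
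\[
\sum_{n}n^{-3/4}\,\E[R_n]<\infty,\qquad \sum_{n\le N}\E[|\Gamma_n|^3]\le cN^{1/4}.
\]
A regret bound $cN^{3/4}$, and hence \eqref{eq_old}, follows by H\"older's inequality. The proof uses It\^o's formula, Gaussian moments and elementary inequalities, and quotes no lemma of \cite{HJZ,HZ}.

The tools have well-known sources. Telescoping squared distances, also to a moving point, is the standard analysis of online gradient descent \cite{Z}, and \cite{HAK} uses curvature to offset the growth of the inverse step size. That convexity can be replaced by a bound on suboptimality in terms of an inner product with the gradient is the idea behind weak quasi-convexity \cite{HMR}. Our Lemma~\ref{lem_gap} is a scalar form of the performance-difference argument \cite{KL,FGKM}. The squared-distance recursions and the leading terms of the mean increments already appear in \cite{HJZ,HZ}. For a fixed policy, \cite{JOZ} proves that discretely sampled policy gradients have first-order bias and bounded variance; we prove the version we need directly, because we must track its dependence on the policy. For diffusion bandits, \cite{JO} also bounds policy-gradient regret directly by a Lyapunov argument. Our contribution is to identify the two quantities that telescope in the present problem.

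Section~\ref{sec_problem} sets up the problem and Section~\ref{sec_algo} recalls the algorithm. Section~\ref{sec_regret} proves the regret bound, and Section~\ref{sec_conclusion} contains closing comments. The appendix derives the convergence of the parameters as a by-product.

\section{Problem Formulation and Preliminaries}\label{sec_problem}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, and for the Frobenius norm and inner product of matrices.

\subsection{The Classical Problem}

The state $x(t)\in\R$ responds to a control $u(t)\in\R^l$ through
\begin{equation}\label{eq_sde}
\dd x=(Ax+B^\top u)\,\dd t+\Sj(C_jx+D_j^\top u)\,\dd W^{(j)},\qquad x(0)=x_0,
\end{equation}
where $W$ is a standard $m$-dimensional Brownian motion, $A,C_j\in\R$ and $B,D_j\in\R^l$. The reward is $-\frac12\E[\int_0^TQx(t)^2\dd t+Hx(T)^2]$ with $Q,H\ge0$. As in \cite{HZ}, the matrix $M=\Sj D_jD_j^\top$ is positive definite; let $\lambda$ be its smallest eigenvalue. Put
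\[
\phi^*=-M^{-1}\Big(B+\Sj C_jD_j\Big),\qquad \rho=2A+\Sj C_j^2-\phi^{*\top}M\phi^*.
\]
Completing the square, the drift of $x(t)^2$ is
\begin{equation}\label{eq_q}
q(x,u):=2x(Ax+B^\top u)+\Sj(C_jx+D_j^\top u)^2=\rho x^2+(u-\phi^*x)^\top M(u-\phi^*x),
\end{equation}
which is minimized by the optimal feedback $u=\phi^*x$.

\subsection{Gaussian Policies and Their Regret}

Consider the policy $\mathcal N(\phi x,\Gamma)$, and write
\[
\chi=(\phi-\phi^*)^\top M(\phi-\phi^*),\qquad v=\tr(M\Gamma).
\]
Its value $\bar J(\phi,\Gamma)$ is the reward, without entropy, under the exploratory dynamics of \cite{WZZ}, in which the drift and the squared volatilities in \eqref{eq_sde} are averaged over $u\sim\mathcal N(\phi x,\Gamma)$. Averaging \eqref{eq_q} shows that the second moment $y(t)$ of the exploratory state solves
\begin{equation}\label{eq_y}
y'=(\rho+\chi)y+v,\qquad y(0)=x_0^2,
\end{equation}
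and $\bar J(\phi,\Gamma)=-\frac Q2\int_0^Ty(t)\,\dd t-\frac H2y(T)$. The benchmark for regret is $\bar J(\phi^*,0)$. Define
\[
R(\phi,\Gamma)=\chi\int_0^Ty(t)\,\dd t\ \ge 0.
\]

\begin{lemma}\label{lem_gap}
There is a constant $c$, depending only on the model, such that for all $\phi\in\R^l$ and $\Gamma\succeq0$,
\[
0\le\bar J(\phi^*,0)-\bar J(\phi,\Gamma)\le c\big(R(\phi,\Gamma)+|\Gamma|\big).
\]
If $Q+H>0$, the difference is also at least $|\Gamma|/c$.
\end{lemma}

\begin{proof}
The second moment under $(\phi^*,0)$ is $x_0^2e^{\rho t}$, and \eqref{eq_y} gives
\begin{equation}\label{eq_duhamel}
y(t)-x_0^2e^{\rho t}=\int_0^te^{\rho(t-s)}\big(\chi y(s)+v\big)\,\dd s .
\end{equation}
The right-hand side lies between $e^{-|\rho|T}vt$ and $e^{|\rho|T}(R(\phi,\Gamma)+vT)$. Moreover, $\lambda|\Gamma|\le v\le|M||\Gamma|$. Substitute these bounds into the formula for $\bar J$.
\end{proof}

\section{The RL Algorithm with Data-Driven Exploration}\label{sec_algo}

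This section restates Algorithm 1 of \cite{HZ}, with the hyperparameters of Theorems 1 and 5 there.

\subsection{Hyperparameters and Projections}

Fix any $\alpha,\beta>0$. The learning rate, the exploration scale and the time step are
\[
a_n=\Big(\frac{\alpha}{n+\beta}\Big)^{3/4},\qquad b_n=1\vee\Big(\frac{n+\beta}{\alpha}\Big)^{1/4},\qquad h_n=T(n+1)^{-5/8}.
\]
We write $\eps_n=1/b_n$. The actor parameters are kept in the compact convex sets
\[
K_n^{(\phi)}=\big\{\phi:|\phi|\le1\vee(\log\log n)^{1/6}\big\},\qquad
K_n^{(\Gamma)}=\big\{\Gamma=\Gamma^\top:\ \Gamma\succeq\eps_nI,\ |\Gamma|\le1\vee\log n\big\}
\]
by the nearest-point projection $\Pi$.\footnote{In \cite{HZ} the constraint $\Gamma\succeq\eps_nI$ is written as a strict inequality; we take the closed set so that the projection exists. For the finitely many $n$ at which a formula is undefined or gives an empty set, any fixed nonempty compact convex set of vectors, respectively of positive definite matrices, may be used.}

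\subsection{The Critic and the Temperature}

The critic is $J(t,x;\theta,\gamma)=-\frac12k_1(t;\theta)x^2+k_3(t;\theta,\gamma)$, where
\begin{equation}\label{eq_k}
1/c_2\le k_1\le c_2,\qquad|k_1'|\le c_1,\qquad|k_3'|\le c_3
\end{equation}
for $t\in[0,T]$, $|\theta|\le c^{(\theta)}$ and $|\gamma|\le c^{(\gamma)}$. After each episode, $\theta_n$ takes a temporal-difference step and is projected onto the ball $|\theta|\le c^{(\theta)}$. The form of this step is immaterial here. With a constant $c_\gamma>0$, the temperature is updated by
\[
\gamma_{n+1}=c^{(\gamma)}\wedge\frac{c_\gamma}{b_nT}\sum_{0\le i<\lfloor T/h_n\rfloor}k_1(ih_n;\theta_n)\,h_n .
\]
All we use about the temperature is that $0\le\gamma_{n+1}\le c^{(\gamma)}\wedge c_\gamma c_2\eps_n$.

\subsection{The Actor}

In episode $n$, let $h=h_n$, $\tau=\lfloor T/h\rfloor$ and $t_i=ih$. Sums over $i$ run from $0$ to $\tau-1$. The episode starts at $x_0$. At time $t_i$ the agent observes $x_i=x(t_i)$, draws a fresh $\xi_i\sim\mathcal N(0,I)$, and applies
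\[
u_i=\phi_nx_i+w_i,\qquad w_i=\Gamma_n^{1/2}\xi_i,
\]
to \eqref{eq_sde} until $t_{i+1}$. With the entropy $p_n=\frac12\log\det(2\pi e\Gamma_n)$, the temporal difference is
\[
\delta_i=J(t_{i+1},x_{i+1};\theta_n,\gamma_n)-J(t_i,x_i;\theta_n,\gamma_n)-\tfrac12Qx_i^2h+\gamma_np_nh .
\]
The gradients of the log-density of the policy with respect to $\phi$ and $\Gamma^{-1}$ are
\[
S_i^{(\phi)}=x_i\Gamma_n^{-1}w_i,\qquad S_i^{(\Gamma)}=\tfrac12(\Gamma_n-w_iw_i^\top),
\]
and those of the entropy are $0$ and $-\frac12\Gamma_n$. Hence the increments denoted by $\hat Y_n(T)$ and $\hat Z_n(T)$ in \cite{HZ} are
\[
Y_n=\sum_iS_i^{(\phi)}\delta_i,\qquad Z_n=\sum_iS_i^{(\Gamma)}\delta_i-\tfrac12\gamma_n\tau h\,\Gamma_n .
\]
Starting from any $\phi_0$ and $\Gamma_0\succ0$, the updates are
\begin{equation}\label{eq_update}
\phi_{n+1}=\Pi_{K^{(\phi)}_{n+1}}(\phi_n+a_nY_n),\qquad\Gamma_{n+1}=\Pi_{K^{(\Gamma)}_{n+1}}(\Gamma_n-a_nZ_n).
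\end{equation}

\section{Regret Analysis}\label{sec_regret}

We first estimate the increments of a single episode. We then obtain one telescoping sum for $\Gamma_n$ and one for $\phi_n$, and combine them through Lemma~\ref{lem_gap}.

From now on, $c$ denotes a positive constant that depends only on the model and the hyperparameters, and $L_n$ denotes a quantity of the form $c(\log n)^c$. Both may change from line to line. The symbol $O(z)$ stands for a term of norm at most $cz$. Let $\E_n$ be the expectation conditional on everything before episode $n$, and let $R_n=R(\phi_n,\Gamma_n)$. Fix an integer $n_0\ge16\vee\alpha$ such that, for all $n\ge n_0$, the projection sets are given by the formulas above and contain $\phi^*$ and $\eps_nI$ respectively. For such $n$,
\begin{equation}\label{eq_sched}
a_n=\eps_n^3,\qquad 0\le\eps_n-\eps_{n+1}\le ca_n\eps_n^2,\qquad\frac1{a_n}-\frac1{a_{n-1}}\le c\eps_n,\qquad L_n(a_n+h_n)\le c\eps_n .
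\end{equation}

\subsection{Second Moments and Means of the Increments}

\begin{lemma}\label{lem_episode}
For $n\ge n_0$,
\begin{align}
&\E_n[|Y_n|^2]\le L_nb_n,\qquad\E_n[|Z_n|^2]\le L_n|\Gamma_n|^2,\label{eq_var}\\
&\langle\phi_n-\phi^*,\E_n[Y_n]\rangle\le-R_n/c_2+L_nh_n\sqrt{b_n},\label{eq_meanY}\\
&\E_n[Z_n]=\mu_n\Gamma_nM\Gamma_n+O(\eps_n|\Gamma_n|),\quad\text{where }\ T/(4c_2)\le\mu_n\le c_2T/2.\label{eq_meanZ}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $n$, so that $\E$ means $\E_n$ and the parameters are fixed.

\emph{Step 1: one time step.} Let $X$ be the state reached from $x$ by holding the control $u$ for a time $h\le T$, and let $z=|x|+|u|$. The generator
$\mathcal L=(Ax+B^\top u)\partial_x+\frac12\sum_j(C_jx+D_j^\top u)^2\partial_x^2$
maps the finite-dimensional space of homogeneous polynomials of degree $r$ in $(x,u)$ into itself. Linear SDEs have moments of all orders, so It\^o's formula gives $\E[f(X,u)]=(e^{h\mathcal L}f)(x,u)$ on that space; this is the moment formula for polynomial processes \cite{CKT}. Expanding the exponential,
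\begin{equation}\label{eq_step}
\E[X^2]-x^2=hq(x,u)+O(h^2z^2),\qquad\E[X^r]-x^r=O(hz^r)\quad(r=2,4,6).
\end{equation}
Since $(X^2-x^2)^2=(X^4-x^4)-2x^2(X^2-x^2)$, we also have $\E[(X^2-x^2)^2]\le chz^4$.

\emph{Step 2: moments of the state.} By \eqref{eq_step},
\[
\E[x_{i+1}^6]\le\big(1+ch(1+|\phi|^6)\big)\E[x_i^6]+ch|\Gamma|^3 .
\]
As $|\phi|^6\le\log\log n$ and $|\Gamma|\le\log n$, iteration gives $\E[x_i^6]\le(x_0^6+c|\Gamma|^3)e^{c(1+|\phi|^6)}\le L$. Put $\omega_i=(1+|x_i|)(1+|\xi_i|^2)$. Because $\xi_i$ is independent of $x_i$,
\[
\E[\omega_i^6]\le L,\qquad|x_i|+|u_i|\le L\omega_i .
\]
Similarly $e^{|\rho+\chi|T}\le L$, so the solution of \eqref{eq_y} satisfies $|y|+|y'|+|y''|\le L$ on $[0,T]$. The sequences $\E[x_i^2]$ and $y(t_i)$ both start at $x_0^2$ and both satisfy a recursion
\[
s_{i+1}=s_i+h\big((\rho+\chi)s_i+v\big)+O(Lh^2),
\]
the first by \eqref{eq_step} and the second by Taylor's formula. They therefore differ by at most $\tau Lh^2e^{|\rho+\chi|T}\le Lh$. Since $0\le T-\tau h<h$,
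\begin{equation}\label{eq_riemann}
h\sum_i\E[x_i^2]=\int_0^Ty(t)\,\dd t+O(Lh).
\end{equation}

\emph{Step 3: second moments of the increments.} Let $\kappa_i=k_1(t_{i+1};\theta)$. The eigenvalues of $\Gamma$ lie in $[\eps,\log n]$, so $|\gamma p|\le L$. By \eqref{eq_k},
\[
\delta_i=-\tfrac12\kappa_i(x_{i+1}^2-x_i^2)+hg_i,
\]
where $g_i$ is a function of $x_i$ alone and $|g_i|\le L\omega_i^2$. Let $\f_i$ be the information available at time $t_i$, including $\xi_i$. Step 1 gives
\begin{equation}\label{eq_delta}
\bar\delta_i:=\E[\delta_i\mid\f_i]=hg_i-\tfrac12h\kappa_iq(x_i,u_i)+O(Lh^2\omega_i^2),\qquad\E[\delta_i^2\mid\f_i]\le Lh\omega_i^4 .
\end{equation}
In particular $|\bar\delta_i|\le Lh\omega_i^2$. Let $(S_i,\sigma)$ stand for either $(S_i^{(\phi)},\sqrt b)$ or $(S_i^{(\Gamma)},|\Gamma|)$. In both cases $S_i$ is $\f_i$-measurable, $|S_i|\le\sigma\omega_i$ and $\E[S_i\mid x_i]=0$. The terms $S_i(\delta_i-\bar\delta_i)$ are martingale differences, hence orthogonal, and so
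\[
\E\Big[\Big|\sum_iS_i\delta_i\Big|^2\Big]\le2\sum_i\E[|S_i|^2\delta_i^2]+2\tau\sum_i\E[|S_i|^2\bar\delta_i^2]\le L\sigma^2(\tau h+\tau^2h^2)\le L\sigma^2 .
\]
The remaining term of $Z$ is $O(\eps|\Gamma|)$, because $\gamma\le c\eps$. This proves \eqref{eq_var}.

\emph{Step 4: means of the increments.} Since $\E[S_ig_i]=0$, \eqref{eq_delta} gives
\[
\E\Big[\sum_iS_i\delta_i\Big]=-\frac h2\sum_i\kappa_i\,\E[S_i\,q(x_i,u_i)]+O(Lh\sigma).
\]
By \eqref{eq_q}, $q(x_i,u_i)=(\rho+\chi)x_i^2+2x_iw_i^\top M(\phi-\phi^*)+w_i^\top Mw_i$. The Gaussian vector $w_i$ has vanishing odd moments and satisfies $\E[(w_i^\top Mw_i)w_iw_i^\top]=v\Gamma+2\Gamma M\Gamma$. Therefore
\[
\E[S_i^{(\phi)}q(x_i,u_i)]=2\E[x_i^2]\,M(\phi-\phi^*),\qquad\E[S_i^{(\Gamma)}q(x_i,u_i)]=-\Gamma M\Gamma .
\]
The first identity, with $|\phi-\phi^*|\le L$, yields
\[
\langle\phi-\phi^*,\E[Y]\rangle=-\chi h\sum_i\kappa_i\E[x_i^2]+O(Lh\sqrt b).
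\]
Now \eqref{eq_meanY} follows from $\kappa_i\ge1/c_2$, $\chi\le L$ and \eqref{eq_riemann}. The second identity yields \eqref{eq_meanZ} with $\mu=\frac h2\sum_i\kappa_i$, because $T/2\le\tau h\le T$ and $Lh+\gamma\le c\eps$.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\Gamma_n$}{Gamma}}

We measure $\Gamma_n$ from the smallest element of its projection set, by $V_n=|\Gamma_n-\eps_nI|^2$.

\begin{theorem}\label{thm_Gamma}
For all $N\ge n_0$,
\[
\frac{\E[V_{N+1}]}{a_N}+\sum_{n=n_0}^N\E[|\Gamma_n|^3]\le cN^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $n\ge n_0$. From $\Gamma_n\succeq\eps_nI$ we have $V_n\le|\Gamma_n|^2$ and $\eps_n\le|\Gamma_n|$. Projection onto a closed convex set does not increase the distance to a point of that set, so
\[
V_{n+1}\le|\Gamma_n-\eps_nI-a_n\tilde Z_n|^2,\qquad\tilde Z_n:=Z_n-a_n^{-1}(\eps_n-\eps_{n+1})I .
\]
By \eqref{eq_sched}, $|\tilde Z_n-Z_n|\le c\eps_n^2\le c\eps_n|\Gamma_n|$. Thus $\tilde Z_n$ obeys the same estimates \eqref{eq_var} and \eqref{eq_meanZ} as $Z_n$, and in particular $a_n\E_n[|\tilde Z_n|^2]\le c\eps_n|\Gamma_n|^2$. The power-mean inequality for the eigenvalues of $\Gamma_n$ gives
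\[
\langle\Gamma_n-\eps_nI,\Gamma_nM\Gamma_n\rangle=\tr(M\Gamma_n^3)-\eps_n\tr(M\Gamma_n^2)\ge\frac{\lambda}{\sqrt l}|\Gamma_n|^3-|M|\eps_n|\Gamma_n|^2 .
\]
Expanding the square, we obtain, with $\eta=\lambda T/(4c_2\sqrt l)$,
\begin{equation}\label{eq_V}
\E_n[V_{n+1}]\le V_n-2\eta a_n|\Gamma_n|^3+ca_n\eps_n|\Gamma_n|^2 .
\end{equation}
Divide by $a_n$ and use $V_n/a_n\le V_n/a_{n-1}+c\eps_n|\Gamma_n|^2$. Since $c\eps s^2\le\eta s^3+c^3\eta^{-2}\eps^3$ for all $s,\eps\ge0$,
\[
\frac{\E_n[V_{n+1}]}{a_n}\le\frac{V_n}{a_{n-1}}-\eta|\Gamma_n|^3+c\eps_n^3 .
\]
Take expectations and sum over $n_0\le n\le N$, noting that $V_{n_0}\le c$ and $\sum_{n\le N}\eps_n^3\le cN^{1/4}$.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\phi_n$}{phi}}

For the gain we use $U_n=|\phi_n-\phi^*|^2$.

\begin{theorem}\label{thm_phi}
We have $\sum_{n\ge n_0}a_n\E[R_n]\le c$.
\end{theorem}

\begin{proof}
Let $n\ge n_0$. As $\phi^*\in K_{n+1}^{(\phi)}$, we have $U_{n+1}\le|\phi_n-\phi^*+a_nY_n|^2$. Expand the square and apply \eqref{eq_var} and \eqref{eq_meanY}. Both $a_nh_n\sqrt{b_n}$ and $a_n^2b_n$ are $O(n^{-5/4})$, so
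\begin{equation}\label{eq_U}
\E_n[U_{n+1}]\le U_n-\frac2{c_2}a_nR_n+L_nn^{-5/4}.
\end{equation}
Take expectations and sum. The last term is summable and $U_{n_0}\le c$.
\end{proof}

\subsection{Regret Bound}

The next theorem implies both cases of \cite[Theorem 5]{HZ}.

\begin{theorem}\label{thm_regret}
For every $x_0\in\R$ and all $\alpha,\beta,c_\gamma>0$, there is a constant $c$ such that the algorithm of Section~\ref{sec_algo} satisfies
\[
\sum_{n=1}^N\E\big[\bar J(\phi^*,0)-\bar J(\phi_n,\Gamma_n)\big]\le cN^{3/4}\qquad\text{for all }N\ge1 .
\]
If $Q+H>0$, the sum is also at least $N^{3/4}/c$.
\end{theorem}

\begin{proof}
For $1\le n<n_0$ the parameters lie in fixed compact sets, so these episodes contribute at most a constant. For $N\ge n_0$, Theorem~\ref{thm_phi} and the monotonicity of $a_n$ give
\[
\sum_{n=n_0}^N\E[R_n]\le\frac1{a_N}\sum_{n=n_0}^Na_n\E[R_n]\le cN^{3/4},
\]
while H\"older's inequality and Theorem~\ref{thm_Gamma} give
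\[
\sum_{n=n_0}^N\E[|\Gamma_n|]\le N^{2/3}\Big(\sum_{n=n_0}^N\E[|\Gamma_n|^3]\Big)^{1/3}\le cN^{2/3+1/12}=cN^{3/4}.
\]
The upper bound follows from Lemma~\ref{lem_gap}. So does the lower bound, since the projection forces $|\Gamma_n|\ge n^{-1/4}/c$ for all $n\ge1$.
\end{proof}

\begin{remark}
The transitions of the system enter the proof only through \eqref{eq_step}. A direct expansion shows that an Euler--Maruyama step satisfies the same estimates. Theorem~\ref{thm_regret} therefore also holds when the episodes are simulated by that scheme.
\end{remark}

\subsection{Convergence as a By-product}

Although the regret bound does not need it, convergence of the parameters can be read from \eqref{eq_V} and \eqref{eq_U}. The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm_conv}
In the setting of Theorem~\ref{thm_regret}, the following statements hold, with the bounds valid for $n\ge n_0$.
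\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\gamma_n\to0$, $\Gamma_n\to0$ and $\phi_n\to\phi^*$.
\item $\E[|\Gamma_n|^2]\le cn^{-1/2}$.
\item If $x_0\ne0$, then $\E[|\phi_n-\phi^*|^2]\le L_nn^{-1/2}$. If $x_0=0$ and $\alpha$ exceeds a threshold depending only on the model and $c_2$, then $\E[|\phi_n-\phi^*|^2]\le L_nn^{-1/4}$.
\end{enumerate}
\end{theorem}

These are the conclusions of \cite[Theorems 1 and 4]{HZ}, with two differences. Part (b) has no logarithmic factor. The rate for $x_0=0$ is stated in \cite{HZ} without a condition on $\alpha$, whereas we obtain it only for large $\alpha$. That condition plays no role in Theorem~\ref{thm_regret}.

\section{Conclusions}\label{sec_conclusion}

The regret bound of \cite{HZ} follows from one estimate for a single episode and two telescoping sums. Logarithmic factors occur only in error terms that have a power of $n$ to spare, which is why none survives in the final bound.

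Huang and Zhou ask whether adaptive exploration also improves the regret in theory. For their hyperparameters, Theorem~\ref{thm_regret} shows that the exponent $3/4$ cannot be lowered, because the constraint $\Gamma_n\succeq I/b_n$ alone costs that much. This is a statement about this tuning, and it leaves open what other tunings or algorithms can achieve. Our argument also relies on the state being scalar, through the identity \eqref{eq_q}, and does not address higher-dimensional states.

\appendix
\section{Proof of Theorem~\ref{thm_conv}}\label{app}

\begin{proof}
Theorem~\ref{thm_Gamma} gives $\E[V_n]\le cn^{-1/2}$. Since $|\Gamma_n|^2\le2V_n+2l\eps_n^2$, this proves (b).

For $n\ge n_0$ we have $\chi\ge\lambda U_n$ and $v\ge\lambda\eps_n$ in episode $n$, and \eqref{eq_duhamel} gives $y(t)\ge e^{-|\rho|T}(x_0^2+vt)$. Hence
\begin{equation}\label{eq_Rlow}
\frac2{c_2}R_n\ge\eta'(x_0^2+\eps_n)U_n,
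\end{equation}
where $\eta'>0$ depends only on the model and $c_2$.

For (a), we already know that $\gamma_n\le c\eps_n\to0$. For the other two limits we use the supermartingale argument of \cite{RS}. Inequality \eqref{eq_V} implies $\E_n[V_{n+1}]\le V_n+ca_n\eps_n^3$. Together with \eqref{eq_U}, this shows that
\[
V_n+c\sum_{j\ge n}a_j\eps_j^3\qquad\text{and}\qquad U_n+\sum_{j\ge n}L_jj^{-5/4}
\]
are nonnegative supermartingales. Thus $V_n$ and $U_n$ converge almost surely. The limit of $V_n$ is zero by Fatou's lemma, so $\Gamma_n\to0$. By Theorem~\ref{thm_phi} and \eqref{eq_Rlow}, $\sum_na_n\eps_nU_n<\infty$ almost surely. As $a_n\eps_n=\alpha/(n+\beta)$ is not summable, the limit of $U_n$ is zero as well.

For (c), combining \eqref{eq_U} and \eqref{eq_Rlow} gives
\[
\E[U_{n+1}]\le\big(1-\eta'a_n(x_0^2+\eps_n)\big)\E[U_n]+a_nr_n,\qquad r_n=c(\log n)^cn^{-1/2},
\]
with $c$ now fixed. Suppose $x_0\ne0$. Since $r_{n+1}/r_n=1+O(1/n)$, there is $n_1\ge n_0$ such that $\eta'x_0^2a_n\le1$ and $r_{n+1}\ge(1-\frac12\eta'x_0^2a_n)r_n$ for $n\ge n_1$. Choose $c'\ge2/(\eta'x_0^2)$ such that $\E[U_n]\le c'r_n$ for $n_0\le n\le n_1$. The recursion then propagates this bound to all larger $n$.

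Suppose instead that $x_0=0$ and $\eta'\alpha>1/4$. For large $n$ we have $(n+1)^{1/4}\big(1-\eta'\alpha/(n+\beta)\big)\le n^{1/4}$, and so
\[
(n+1)^{1/4}\E[U_{n+1}]\le n^{1/4}\E[U_n]+L_n/n .
\]
Summing gives $n^{1/4}\E[U_n]\le L_n$.
\end{proof}

\end{document}
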